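# Hidden Convex Scalarizations of Descent Methods for Convex Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a descent method for a convex map $F:\mathbb R^n\to\mathbb R^m$, whose weights change along the way, follows one fixed convex function, which may depend on the trajectory. For the Chebyshev proximal method and the steepest descent flow this always happens, with the same steps or the same clock.

For objectives with locally $\alpha$-Hölder gradients, $\alpha>1/3$, we characterize the descent curves to a weak Pareto point that are, after a change of time, gradient trajectories of a fixed scalarization $g\circ F$ with $g$ convex and nondecreasing. The condition is that a turning functional be locally finite. It holds for bounded steepest descent trajectories and for descent curves with $1/2$-Hölder tangent. For general descent curves, neither $1/3$ nor $1/2$ can be lowered. The same functional characterizes all arcs that gradient flows of convex functions traverse with speed bounded away from zero.

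**Keywords:** multiobjective programming, scalar representations, proximal point algorithm, steepest descent, self-contracted curves.

## 1 Introduction

We study the simultaneous minimization of several convex functions. Algorithms for this problem are usually sorted into two families. Scalarization methods choose a function that represents the order and minimize it. Descent methods make no such choice and let the weights of the objectives vary. The second family includes the steepest descent of Fliege and Svaiter [9], its continuous versions [2, 3], and the proximal methods of [5, 16]. Gregório and Oliveira [10] proposed an intermediate scheme, in which a convex scalar representation carries a parameter updated by a logarithmic proximal step.

Do the two families produce different trajectories? It is classical that a weak Pareto limit point minimizes a weighted sum. Our question concerns the whole path.

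The closest earlier work treats one objective. Gradient trajectories of convex functions are self-contracted, and bounded ones have finite length, see Manselli and Pucci [13] and Daniilidis et al. [7]. Conversely, Durand-Cartagena and Lemenant [8] proved that a strongly self-contracted arc is a gradient curve of a $C^1$ convex function if its tangent is Hölder with exponent greater than $1/2$. Their theorem does not answer our question. Its function is unrelated to $F$, and the multiobjective steepest descent field is in general only $1/2$-Hölder, see Svaiter [15].

We first show that every run of the Chebyshev proximal method, or of the steepest descent flow, is exactly a run of the corresponding scalar method (Theorem 1). Only convexity is needed. We then replace the sufficient condition of [8] by a necessary and sufficient one, valid for all rectifiable arcs (Theorem 2).

Our main result is Theorem 3. It says that this geometric condition also decides whether a descent curve comes from a fixed convex scalarization, provided the gradients are locally $\alpha$-Hölder with $\alpha>1/3$. The statement is false for every $\alpha<1/3$.

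Finally, for locally Lipschitz gradients, the method of [10] reproduces every bounded nonterminating Chebyshev proximal sequence with nonsummable steps (Theorem 4).

We build convex functions as suprema of affine pieces, as in Rockafellar [14] and Afriat [1]. The subdivision argument in Lemma 4 is modelled on Young's integration theory [18].

Section 2 fixes the notation. Section 3 treats the two methods, Section 4 the orbits of convex functions, and Section 5 scalar representations. Section 6 concerns the logarithmic-quadratic method, Section 7 adds constraints, and Section 8 concludes.

## 2 Preliminaries

Throughout, $F:\mathbb R^n\to\mathbb R^m$ has convex components $F_i$. We write $y\le y'$ and $y\ll y'$ for weak and strict inequality in every component. A point $x^*$ is *weak Pareto* if no $x$ satisfies $F(x)\ll F(x^*)$. We put $F_w=\langle w,F\rangle$ and denote the unit simplex of $\mathbb R^m$ by $\Delta$. A minimizer of $F_w$, $w\in\Delta$, is weak Pareto.

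**Definition 1** *A function $f:\mathbb R^n\to\mathbb R$ is a strict scalar representation of $F$ [10, 12] if $F(x)\le F(x')$ implies $f(x)\le f(x')$ and $F(x)\ll F(x')$ implies $f(x)<f(x')$. It is a convex scalarization of $F$ if $f=g\circ F$ with $g:\mathbb R^m\to\mathbb R$ convex and nondecreasing.*

A convex scalarization is convex, and the chain rule [11] gives
$$\partial (g\circ F)(x)=\bigcup_{w\in\partial g(F(x))}\partial F_w(x),\qquad \partial g\subset\mathbb R^m_+. \tag{1}$$

Given steps $\tau_k>0$, the *Chebyshev proximal method*, which is the method of [16] without smooth part, is
$$x^k=\operatorname*{argmin}_x\Big\{\max_i\big(F_i(x)-F_i(x^{k-1})\big)+\frac{\|x-x^{k-1}\|^2}{2\tau_k}\Big\}. \tag{2}$$
Let $v(x)$ be the element of least norm in $\operatorname{conv}\bigcup_i\partial F_i(x)$. The *steepest descent flow* [2, 3] consists of the locally absolutely continuous solutions of
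$$\dot x(t)=-v(x(t))\quad\text{for almost every }t\ge0. \tag{3}$$

For any sequence we write $v^k=(x^{k-1}-x^k)/\tau_k$. It is a *proximal sequence* of a convex $f:\mathbb R^n\to\mathbb R$, with steps $\tau_k$, if $v^k\in\partial f(x^k)$ for all $k\ge1$.

A *gradient trajectory* of $f$ is a solution of $\dot x\in-\partial f(x)$ on $[0,\infty)$. By [6, Theorems 3.1 and 3.2], it is determined by $x(0)$, and its right derivative exists everywhere and equals minus the subgradient of least norm. This derivative is right-continuous, its norm is nonincreasing, and $(f\circ x)'=-\|\dot x\|^2$ almost everywhere.

An *orbit* of $f$ is the arc-length parametrization $\gamma:[0,\ell)\to\mathbb R^n$ of a nonconstant gradient trajectory. It therefore has a unit right derivative $u(s)$ everywhere, and its speed $\lambda(s)$ is positive and nonincreasing, with
$$-\lambda(s)u(s)\in\partial f(\gamma(s)),\qquad f(\gamma(s))-f(\gamma(t))=\int_s^t\lambda. \tag{4}$$
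Conversely, if the inclusion holds almost everywhere for a positive nonincreasing $\lambda$, the time change $dt=ds/\lambda(s)$ turns $\gamma$ into a solution of $\dot x\in-\partial f(x)$.

The notation $A\lesssim B$ means $A\le CB$, with $C$ independent of the points and intervals under consideration. Integrals $\int_s^t$ are oriented.

## 3 Hidden convex potentials

Convex interpolation normally requires inequalities towards both the past and the future. For proximal sequences and gradient trajectories, the future suffices.

**Lemma 1** *(i) A sequence is a proximal sequence of some convex function, with steps $\tau_k$, if and only if*
$$\langle v^k,x^k-x^j\rangle\ge\sum_{l=k+1}^j\tau_l\|v^l\|^2\qquad(1\le k<j). \tag{5}$$
*(ii) A locally Lipschitz curve $x:[0,\infty)\to\mathbb R^n$ is a gradient trajectory of some convex function if and only if, for almost every $s$ and all $t>s$,*
$$\langle\dot x(s),x(t)-x(s)\rangle\ge\int_s^t\|\dot x\|^2. \tag{6}$$
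*In both cases the function can be taken Lipschitz.*

**Proof.** The conditions are necessary, since the decrease of $f$ lies between their two sides.

Assume (5) and put $e_k=-\sum_{l\le k}\tau_l\|v^l\|^2$. The case $j=k+1$ gives $\|v^{k+1}\|\le\|v^k\|$. Hence, for $j<k$,
$$\langle v^k,x^j-x^k\rangle=\sum_{l=j+1}^k\tau_l\langle v^k,v^l\rangle\le e_j-e_k.$$
Together with (5), this yields
$$e_k+\langle v^k,x^j-x^k\rangle\le e_j\qquad(j,k\ge1). \tag{7}$$
So $f(x)=\sup_{k\ge1}\{e_k+\langle v^k,x-x^k\rangle\}$ is finite, convex and Lipschitz, with $f(x^k)=e_k$ and $v^k\in\partial f(x^k)$.

Assume (6). Put $e(t)=-\int_0^t\|\dot x\|^2$, and let $A(s,t)$ be the mean of $\|\dot x\|^2$ on $[s,t]$. By (6) and the Cauchy–Schwarz inequality, $A(s,t)\le\|\dot x(s)\|^2$. Thus, for almost every $s<t$,
$$\partial_sA(s,t)=\frac{A(s,t)-\|\dot x(s)\|^2}{t-s}\le0.$$
The slope $(e(t)-e(s))/(t-s)$ is therefore nondecreasing in $s$, and $e$ is convex.

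Consequently there is a set $S$ of full measure on which (6) holds and $\|\dot x\|$ is nonincreasing. For $t<s\in S$ we get $\langle\dot x(s),x(s)-x(t)\rangle\le e(t)-e(s)$. As before, the function $\sup_{s\in S}\{e(s)-\langle\dot x(s),\cdot-x(s)\rangle\}$ has the required properties. ■

**Theorem 1 (Hidden potential)** *Let $F$ be convex. Every sequence generated by (2) is a proximal sequence of a single Lipschitz convex function, with the same steps. Every solution of (3) is a gradient trajectory of a single Lipschitz convex function, without change of time.*

**Proof.** Put $y^k=F(x^k)$. The optimality condition of (2) gives $w^k\in\Delta$, supported on the active indices, with $v^k\in\partial F_{w^k}(x^k)$. Then
$$\min_i\,(y_i^{k-1}-y_i^k)=\langle w^k,y^{k-1}-y^k\rangle\ge\langle v^k,x^{k-1}-x^k\rangle=\tau_k\|v^k\|^2.$$
Since this bound holds for every objective, it can be summed against an earlier weight. For $j>k$,
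$$\langle v^k,x^k-x^j\rangle\ge\langle w^k,y^k-y^j\rangle\ge e_k-e_j. \tag{8}$$
This is (5).

A solution of (3) is locally Lipschitz, because $v$ is locally bounded. Let $t>0$ be a time at which (3) holds and $F_i\circ x$ is differentiable, and let $p\in\partial F_i(x(t))$. The function $r\mapsto F_i(x(r))-\langle p,x(r)\rangle$ is minimal at $t$. With the least-norm property, this gives
$$(F_i\circ x)'(t)=-\langle p,v(x(t))\rangle\le-\|v(x(t))\|^2. \tag{9}$$
For each $s$, choose $w\in\Delta$ with $v(x(s))\in\partial F_w(x(s))$. For $t>s$,
$$\langle v(x(s)),x(s)-x(t)\rangle\ge F_w(x(s))-F_w(x(t))\ge\int_s^t\|\dot x\|^2.$$
This is (6). ■

Thus, for any number of objectives, (2) and (3) generate exactly the same class of trajectories as for one. Worst-case estimates transfer as well.

**Corollary 1** *The iterates of (2) satisfy, for all $x$ and $N\ge1$,*
$$\min_i\big(F_i(x^N)-F_i(x)\big)\le\frac{\|x^0-x\|^2}{4(\tau_1+\dots+\tau_N)},$$
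*and the constant is optimal for every $m$.*

**Proof.** Suppose that the left side $\delta$ is positive. For $1\le k\le N$, (8) gives
$$e_k+\langle v^k,x-x^k\rangle\le e_k+\langle w^k,F(x)-y^k\rangle\le e_N-\delta.$$
Let $f$ be the maximum of these $N$ affine functions and the constant $e_N-\delta$. Its first $N$ proximal iterates are $x^1,\dots,x^N$, it is minimized at $x$, and $f(x^N)-f(x)=\delta$.

Taylor, Hendrickx and Glineur [17] proved the tight bound $f(x^N)-f(x)\le\|x^0-x\|^2/(4\sum_{k\le N}\tau_k)$ for the proximal iterates of a convex $f$ with minimizer $x$. This gives the estimate. Equal objectives show that it is optimal. ■

The potential in Theorem 1 cannot always be chosen to respect the order.

**Example 1** Let $F(x)=(x_1,\ x_2+3\max\{x_1,0\}^2)$, $\tau_k=1$ and $x^0=(2,0)$. Method (2) gives $x^1=(1,0)$, $x^2=(0,0)$ and $x^3=(-\frac12,-\frac12)$. Let $p=(0,\frac52)$. Any convex $f$ with these proximal iterates satisfies
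$$f(p)\ge f(x^3)+\tfrac74\ge f(x^2)+\tfrac54\ge f(x^1)+\tfrac14,$$
although $F(p)\ll F(x^1)$.

To obtain a scalar representation we will change the clock (Section 5) or add a parameter (Section 6).

## 4 Orbits of convex functions

Let $\gamma$ be parametrized by arc length. Call $s$ *regular* if $\gamma$ has a right derivative $u(s)$ of norm one. Almost every $s$ is regular. For regular $s$ and $t>s$, put
$$c(s,t)=\frac{\langle u(s),\gamma(t)-\gamma(s)\rangle}{t-s}=1-\frac1{2(t-s)}\int_s^t\|u(r)-u(s)\|^2dr.$$

**Definition 2** *The turning of $\gamma$ up to $t$ is*
$$\Theta(t)=\sup\sum_j-\log c(s_j,t_j).$$
*The supremum is over finite families of nonoverlapping intervals $[s_j,t_j]\subset[0,t]$ with $s_j$ regular. A term is $+\infty$ when $c(s_j,t_j)\le0$.*

We work under the following hypothesis on $[0,b]$: there are $c_0\in(0,1]$ and a nondecreasing $W:[0,b]\to\mathbb R$ such that
$$c(s,t)\ge c_0,\qquad 1-c(s,t)\le W(t)-W(s)\qquad(s\text{ regular},\ s<t\le b). \tag{10}$$
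If $\Theta(b)<\infty$, this holds with $c_0=\exp(-\Theta(b))$ whenever $W-\Theta$ is nondecreasing. Indeed, $1-c(s,t)\le-\log c(s,t)\le\Theta(t)-\Theta(s)$.

For $I=[s,t]$, write $W[I]=W(t)-W(s)$, and similarly for other functions. Let $u_I$ be the mean of $u$ on $I$. Since the mean minimizes the quadratic deviation, (10) implies
$$\frac1{|I|}\int_I\|u-u_I\|^2\le2W[I]. \tag{11}$$
If $s$ is not regular, this follows by approximating $s$ from the right. Applying (11) to the union of two adjacent intervals with lengths within a factor $4$, we obtain
$$\|u_I-u_{I'}\|\lesssim(W[I]+W[I'])^{1/2}. \tag{12}$$
Finally, set
$$Q_W(s,t)=\int_s^t(W(r)-W(s))\,dr,$$
which is nonnegative for either order of $s$ and $t$.

**Lemma 2** *Under (10) there is $B>0$ such that, for regular $s$ and $s\le p\le t\le b$,*
$$\langle u(s),\gamma(p)-\gamma(s)\rangle\ge p-s-BQ_W(s,p),$$
$$\langle u(s),\gamma(t)-\gamma(p)\rangle\ge\frac{c_0}4(t-p)-BQ_W(s,p).$$

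**Proof.** Let $E=\int_s^p\|u-u(s)\|^2$. We claim that $E\lesssim Q_W(s,p)$.

Split $[s,p)$ into consecutive intervals $I_0,I_1,\dots$ with $|I_j|=2^{-j-1}(p-s)$. By (10), (11) and (12), the root mean square of $\|u-u(s)\|$ on $I_j$ is $\lesssim\sum_{i\le j}W[I_i]^{1/2}$. By Cauchy–Schwarz, its square is $\lesssim\sum_{i\le j}(3/2)^{j-i}W[I_i]$. Therefore
$$E\lesssim\sum_iW[I_i]\sum_{j\ge i}(3/2)^{j-i}|I_j|=4\sum_iW[I_i]\,|I_i|\le4Q_W(s,p),$$
where the last step uses that $I_i$ lies at distance $|I_i|$ from $p$. This proves the claim. The first inequality follows, since its left side equals $p-s-E/2$.

For the second, let $t>p$ and $\rho=c_0(t-p)/2$. Every regular $r\in[p-\rho,p]$ satisfies
$$\langle u(r),\gamma(t)-\gamma(p)\rangle\ge c_0(t-r)-(p-r)\ge\tfrac{c_0}2(t-p).$$
If $s\ge p-\rho$, take $r=s$. Otherwise average over $r\in[p-\rho,p]$ to get
$$\langle u(s),\gamma(t)-\gamma(p)\rangle\ge(t-p)\Big(\frac{c_0}2-\sqrt{E/\rho}\Big)\ge\frac{c_0}4(t-p)-\frac{2E}{c_0^2}.$$
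Here we used $\sqrt X\le c_0/4+X/c_0$. ■

We will use the lemma through the following observation. Let $s<t$ and $0<\kappa<1$, and suppose that a number $a$ satisfies
$$a\ge p-s-B'Q_W(s,p)+\kappa(t-p)\quad\text{for all }p\in[s,t].$$
Choose $p$ where the nonincreasing function $1-B'(W(r)-W(s))$ crosses $\kappa$, or $p=t$ if it does not. Then
$$a\ge\int_s^t\max\{1-B'(W(r)-W(s)),\kappa\}\,dr\ge\int_s^t\exp\big(CW(s)-CW(r)\big)\,dr, \tag{13}$$
with $C=B'\log(1/\kappa)/(1-\kappa)$. The last inequality follows from the convexity of the exponential.

**Theorem 2 (Characterization of gradient arcs)** *An arc $\gamma:[0,b]\to\mathbb R^n$, parametrized by arc length, is traversed with speed bounded away from zero by a gradient trajectory of some convex function if and only if $\Theta(b)<\infty$.*

**Proof.** Along an orbit, (4) gives $\lambda(s)(t-s)c(s,t)\ge\int_s^t\lambda$. Hence $c(s,t)\ge\lambda(t-)/\lambda(s)$. Since $\lambda$ is nonincreasing, summation yields
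$$\Theta(t)\le\log\big(\lambda(0)/\lambda(t-)\big). \tag{14}$$
This proves necessity.

Conversely, assume (10). Add the inequalities of Lemma 2 and apply (13). With $\lambda=\exp(-CW)$ we obtain
$$\lambda(s)\langle u(s),\gamma(t)-\gamma(s)\rangle\ge\int_s^t\lambda \tag{15}$$
for regular $s$ and $t>s$. For $t<s$, (15) holds because $\gamma$ is $1$-Lipschitz and $\lambda$ is nonincreasing. Put $e(s)=\int_s^b\lambda$. The function
$$f(x)=\sup_{s\text{ regular}}\{e(s)-\lambda(s)\langle u(s),x-\gamma(s)\rangle\}$$
is then finite and convex, and $-\lambda(s)u(s)\in\partial f(\gamma(s))$ at every regular $s$. ■

In particular, the theorem of [8] holds at the exponent $1/2$.

**Corollary 2** *Let $\gamma:[0,b]\to\mathbb R^n$ have a $1/2$-Hölder unit tangent and be strongly self-contracted, that is, $c(s,t)>0$ for all $s<t$. Then a gradient trajectory of a $C^1$ convex function traverses $\gamma$.*

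**Proof.** With $c(s,s)=1$, the function $c$ is continuous and positive on a compact triangle, and $1-c(s,t)\lesssim t-s$. So (10) holds with $W$ linear. Multiply the resulting $\lambda(s)$ by $\exp(-s)$. Then $\lambda$ is continuous and (15) is strict for $s\ne t$.

We use the following case of the extension theorem of Azagra and Mudarra [4]. If $e$ and $p$ are continuous on a compact set and $e(x')>e(x)+\langle p(x),x'-x\rangle$ for all distinct points of it, then $e$ extends to a $C^1$ convex function on $\mathbb R^n$ whose gradient on the set is $p$. Apply this on the image of $\gamma$, with values $\int_s^b\lambda$ and gradients $-\lambda(s)u(s)$. ■

## 5 Scalar representation along a trajectory

The next lemma turns interpolation inequalities in the objective space into a strict scalar representation.

**Lemma 3** *Let $T=\{0,1,\dots\}$ or $T=[0,\ell)$. Let $y:T\to\mathbb R^m$ be nonconstant and nonincreasing, with limit $y^*=F(x^*)$, where $x^*$ is weak Pareto. Let $e:T\to(0,\infty)$ be nonincreasing with limit $0$. Suppose that a bounded family $p(s)\in\mathbb R^m_+$, $s\in S\subset T$, satisfies*
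$$e(s)+\langle p(s),y(t)-y(s)\rangle\le e(t)\qquad(s\in S,\ t\in T).$$
*Then there is a convex nondecreasing $g:\mathbb R^m\to\mathbb R$, with $p(s)\in\partial g(y(s))$ on $S$, such that $g\circ F$ is a strict scalar representation minimized at $x^*$.*

**Proof.** Put $M(y)=\max\{0,\max_i(y_i-y_i^*)\}$. For $\rho>0$, let $\eta(\rho)$ be the infimum of $e(0)$ and of the values $e(t)$ with $M(y(t))\ge\rho$. This function is positive and nondecreasing. Hence $\psi(\rho)=M(y(0))^{-1}\int_0^\rho\eta$ is convex, is positive for $\rho>0$, and satisfies $\psi(M(y(t)))\le e(t)$. Define
$$g(y)=\max\Big\{\psi(M(y)),\ \sup_{s\in S}\big[e(s)+\langle p(s),y-y(s)\rangle\big]\Big\}.$$
This function is finite, nonnegative, convex and nondecreasing. We have $g(y(t))\le e(t)$, with equality on $S$. This gives the subgradients and shows that $g(y^*)=0$.

Let $F(x)\ll F(x')$. Since $x^*$ is weak Pareto, $F(x')\not\le y^*$, so $g(F(x'))>0$. If $g(F(x))=0$, we are done. Otherwise $g$ has a nonzero nonnegative subgradient at $F(x)$, and again $g(F(x))<g(F(x'))$. ■

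In discrete time, once the steps may be changed, there is no geometric obstruction.

**Proposition 1** *Let $x^k$ converge to a weak Pareto point, with $y^k=F(x^k)$ nonincreasing. Let $w^k\in\mathbb R^m_+$ satisfy $\langle w^k,y^k-y^{k+1}\rangle>0$. Then there are numbers $\lambda_k>0$ and a convex scalarization $f$, which is a strict scalar representation, such that $\lambda_k\partial F_{w^k}(x^k)\subset\partial f(x^k)$ for all $k$.*

**Proof.** Start with $e_{-1}=1$. Choose $\lambda_k>0$ so that $p^k=\lambda_kw^k$ satisfies $\|p^k\|\le1$ and $\langle p^k,y^0-y^k\rangle\le e_{k-1}/2$. Put
$$e_k=\min\{e_{k-1}/2,\ \langle p^k,y^k-y^{k+1}\rangle\}.$$
Then $e_k+\langle p^k,y^j-y^k\rangle$ is at most $e_{k-1}\le e_j$ for $j<k$, and at most $0$ for $j>k$. Apply Lemma 3 and (1). ■

Consider any proximal or subgradient iteration on varying weighted sums that strictly decreases every objective and converges to a weak Pareto point. By Proposition 1, it is the same iteration on one fixed scalarization, with rescaled steps. In continuous time the answer is more delicate.

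**Definition 3** *Let $F$ be convex and $C^1$. A descent curve is a curve $\gamma:[0,\ell)\to\mathbb R^n$, $0<\ell\le\infty$, parametrized by arc length, such that:*

(D1) *every $F_i\circ\gamma$ is strictly decreasing;*

(D2) *for almost every $s$, $-u(s)=\nabla F_{w(s)}(\gamma(s))$ for some $w(s)\in\mathbb R^m_+$;*

(D3) *$\gamma(s)$ tends to a weak Pareto point as $s\to\ell$.*

The main estimate compares an objective with its linearization along $\gamma$. Hölder continuity alone bounds the difference by a multiple of $|t-s|^{1+\alpha}$, which is not enough when $\alpha<1$. Convexity gives more.

**Lemma 4** *Assume (10) on $[0,b]$. Let $\varphi:\mathbb R^n\to\mathbb R$ be convex with locally $\alpha$-Hölder gradient, $1/3<\alpha\le1$, and put*
$$D(s,t)=\varphi(\gamma(t))-\varphi(\gamma(s))-\langle\nabla\varphi(\gamma(s)),\gamma(t)-\gamma(s)\rangle.$$
*There is a nondecreasing $V:[0,b]\to\mathbb R$ with $D(s,t)\le Q_V(s,t)$ for all $s,t\in[0,b]$.*

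**Proof.** Adding the identity to $W$, we may assume $|I|\le W[I]$. Put $P=\nabla\varphi\circ\gamma$ and $\theta=\alpha/(1+\alpha)\in(\frac14,\frac12]$. For $I=[s,t]$, let
$$J(I)=\langle P[I],u_I\rangle=\frac{D(s,t)+D(t,s)}{|I|}\ge0.$$

*Step 1: a bound on gradient increments.* Let $K$ be a Hölder constant of $\nabla\varphi$ on a ball containing the $b$-neighborhood of the arc. For $P[I]\neq0$ and $0\le\rho\le b$, consider the point $\gamma(t)-\rho P[I]/\|P[I]\|$. Bound $\varphi$ there from below by its linearization at $\gamma(s)$, and from above by its linearization at $\gamma(t)$ plus $K\rho^{1+\alpha}$. This gives
$$D(s,t)\ge\rho\|P[I]\|-K\rho^{1+\alpha}.$$
The choice $\rho=(\|P[I]\|/2K)^{1/\alpha}\le b$ yields the standard cocoercivity estimate
$$\|P[I]\|\lesssim(|I|\,J(I))^\theta. \tag{16}$$

*Step 2: dyadic intervals.* If $I'$ and $I''$ are the halves of $I$, then
$$J(I)-J(I')-J(I'')=\tfrac12\langle P[I']-P[I''],\,u_{I''}-u_{I'}\rangle.$$
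By (12) and (16), the modulus of this expression is $\lesssim|I|^\theta(J(I')+J(I''))^\theta W[I]^{1/2}$.

Fix a dyadic subinterval $I$ of $[0,b]$, and let $S_k$ be the sum of $J$ over its $2^k$ equal parts. Hölder's inequality with weights $\theta$, $\frac12$ and $\frac12-\theta$ gives
$$|S_{k+1}-S_k|\lesssim(2^{-k}|I|)^\theta\,S_{k+1}^\theta\,W[I]^{1/2}\,2^{k(1/2-\theta)}.$$
Let $\nu=2\theta-\frac12$. This number is positive exactly when $\alpha>1/3$. Moreover, $|I|^\theta W[I]^{1/2}\le W[I]^{\theta+1/2}\lesssim W[I]^{1-\theta}$. So the numbers $\sigma_k=S_k/W[I]$ satisfy
$$|\sigma_{k+1}-\sigma_k|\lesssim2^{-k\nu}\sigma_{k+1}^\theta.$$

It follows that $\max_{k\le N}\sigma_k\le\sigma_0+C(\max_{k\le N}\sigma_k)^\theta$ for every $N$. Hence $\sigma^*=\sup_k\sigma_k$ is finite, and $\sigma_k$ converges to some $\sigma_\infty$. Summing towards the limit gives $\sigma^*\le\sigma_\infty+C(\sigma^*)^\theta$, and therefore $\sigma_0\lesssim1+\sigma_\infty$.

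Thus $\mu(I)=\lim_kS_k$ exists and $J(I)\lesssim\mu(I)+W[I]$. The function $\mu$ is nonnegative and additive under bisection. It is therefore the increment of a nondecreasing function on the dyadic points. Extend that function monotonically to $[0,b]$, add $W$, and call the result $V$. Then
$$J(I)\lesssim V[I]\ \text{ for dyadic }I,\qquad |I|\le W[I]\le V[I]\ \text{ for all }I. \tag{17}$$

*Step 3: arbitrary intervals.* Let $s<t$, $h=t-s$ and $Q=Q_V(s,t)$, so that $h^2/2\le Q\lesssim1$.

Tile $(s,t)$ by the maximal dyadic intervals $I\subset(s,t)$ with $|I|\le\operatorname{dist}(I,\{s,t\})$. By maximality this distance is less than $3|I|$, so adjacent lengths are within a factor $4$. Number the intervals $I_j=[t_j,t_{j+1}]$, $j\in\mathbb Z$, with $I_0$ containing the midpoint, and put $d_j=t-t_{j+1}$. The distance bounds imply:

- $|I_j|\le d_j\le2d_{j+1}$ for all $j$;
- $d_j\le(3/4)^jh$ for $j\ge0$;
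- $|I_j|\le(3/4)^{|j|}h$ and $h/2\le d_j\le h$ for $j<0$.

Since $V$ is nondecreasing,
$$\sum_jd_jV[I_j]\le Q. \tag{18}$$
Telescoping $D(t_j,t)-D(t_{j+1},t)$ gives
$$D(s,t)=\sum_j\Big(D(t_j,t_{j+1})+\langle P[I_j],\gamma(t)-\gamma(t_{j+1})\rangle\Big).$$
Write $\gamma(t)-\gamma(t_{j+1})=d_ju_{I_j}+r_j$, where $r_j=\sum_{l\ge j}d_l(u_{I_{l+1}}-u_{I_l})$. The terms without $r_j$ contribute at most $2\sum_jd_jJ(I_j)$, which is $\lesssim Q$ by (17) and (18).

For the remaining terms, use $V[I_l]\le Q/d_l$ in (12), (16) and (17):
$$\|r_j\|\lesssim Q^{1/2}\sum_{l\ge j}d_l^{1/2},\qquad\|P[I_j]\|\lesssim Q^\theta(|I_j|/d_j)^\theta.$$
The product $(|I_j|/d_j)^\theta\sum_{l\ge j}d_l^{1/2}$ is $\lesssim h^{1/2}(3/4)^{j/2}$ for $j\ge0$. It is $\lesssim h^{1/2}(1+|j|)(3/4)^{\theta|j|}$ for $j<0$. Hence
$$\sum_j\|P[I_j]\|\,\|r_j\|\lesssim Q^{\theta+1/2}h^{1/2}\lesssim Q^{\theta+3/4}\lesssim Q.$$

This proves $D(s,t)\lesssim Q_V(s,t)$ for $s<t$. The estimates (12), (16) and (17) are unchanged when the orientation is reversed, so the same proof applies to $t<s$. Multiplying $V$ by a constant finishes the proof. ■

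We can now prove the main result.

**Theorem 3 (Hidden scalarization)** *Let $F$ be convex with locally $\alpha$-Hölder gradients, $1/3<\alpha\le1$, and let $\gamma$ be a descent curve. The following are equivalent:*

(a) *$\gamma$ is an orbit of a convex scalarization that is a strict scalar representation of $F$;*

(b) *$\gamma$ is an orbit of some convex function;*

(c) *$\Theta(t)<\infty$ for every $t<\ell$.*

**Proof.** Clearly (a) implies (b), and (b) implies (c) by (14).

Assume (c). Let $S$ be the set of regular parameters at which (D2) holds. Put $y=F\circ\gamma$ and $a(s,t)=\langle w(s),y(s)-y(t)\rangle$. We construct a nondecreasing $\Lambda$ such that
$$a(s,t)\ge\int_s^t\exp\big(\Lambda(s)-\Lambda(r)\big)\,dr\qquad(s\in S,\ 0\le t<\ell). \tag{19}$$

*Local construction.* Fix $b<\ell$. By (D1), no $\gamma(s)$ is weak Pareto, so $0\notin\operatorname{conv}\{\nabla F_i(\gamma(s))\}$. By compactness and (D2), $\sum_iw_i(s)$ lies between two positive constants on $S\cap[0,b]$.

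Apply Lemma 4 to each $F_i$, obtaining $D_i$ and $V_i$. Let $W$ be the sum of $\Theta$, the identity and the $V_i$. We have
$$a(s,p)=\langle u(s),\gamma(p)-\gamma(s)\rangle-\sum_iw_i(s)D_i(s,p).$$
Bound the first term by Lemma 2 when $p\ge s$, and by the Lipschitz property when $p<s$. For some $B_1$ we obtain
$$a(s,p)\ge p-s-B_1Q_W(s,p)\qquad(s\in S\cap[0,b],\ p\in[0,b]). \tag{20}$$
Since $1+X\le\exp X$, this gives (19) for $t<s\le b$ with $\Lambda=B_1W$.

For the other direction, choose $\delta>0$ so that $\|\nabla F_{w(s)}(\gamma(r))+u(s)\|\le c_0/8$ whenever $s\in S$ and $s\le r\le\min\{s+\delta,b\}$. This is possible by uniform continuity. For $s\le p\le t\le\min\{s+\delta,b\}$, Lemma 2 gives
$$a(s,t)-a(s,p)\ge\langle u(s),\gamma(t)-\gamma(p)\rangle-\frac{c_0}8(t-p)\ge\frac{c_0}8(t-p)-BQ_W(s,p).$$
Add (20) and apply (13).

Enlarging the increments of $\Lambda$ decreases the right side of (19), for either order of $s$ and $t$. We have thus found $C$ such that (19) holds for $s,t\le b$ with $|s-t|\le\delta$, provided $\Lambda-CW$ is nondecreasing between $s$ and $t$.

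*Global construction.* Take $0=b_{-1}=b_0<b_1<\cdots$ tending to $\ell$. Let $W_k,C_k,\delta_k$ be the objects just constructed for $b=b_{k+2}$. Shrink $\delta_k$ so that every nonnegative number within $\delta_k$ of $[b_k,b_{k+1}]$ lies in $[b_{k-1},b_{k+2}]$. Extend $W_k$ with slope one beyond $b_{k+2}$, and put
$$\Lambda(t)=\sum_{k\ge0}M_k\max\{W_k(t)-W_k(b_{k-1}),0\},\qquad M_k\ge C_k.$$
The sum is locally finite. On $[b_{k-1},\ell)$, both $\Lambda-C_kW_k$ and $\Lambda(r)-M_kr$ are nondecreasing.

Let $s\in S\cap[b_k,b_{k+1}]$. There are three cases.

- If $|t-s|\le\delta_k$, then (19) holds by the local construction.
- If $t>s+\delta_k$, then $a(s,t)\ge a(s,s+\delta_k)$. By (D1) and compactness, this has a positive lower bound depending only on $k$. The right side of (19) is at most $1/M_k$.
- If $t<s-\delta_k$, then $a(s,t)\ge a(s,0)$, which has a finite lower bound depending only on $k$. The right side of (19) is at most $-M_k\delta_k^2/2$.

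So (19) holds once the $M_k$ are large. For $k\ge1$ we have $\Lambda(s)\ge M_k(b_k-b_{k-1})$, so we may also require $\exp(-\Lambda(s))\|w(s)\|\le1$.

*The scalarization.* Put $\lambda=\exp(-\Lambda)$, $p(s)=\lambda(s)w(s)$ and $e(t)=\int_t^\ell\lambda$. The integral is finite because $\Lambda(t)\ge M_0t$. Multiplied by $\lambda(s)$, inequality (19) is the hypothesis of Lemma 3.

Let $f=g\circ F$ be given by that lemma. By (1), $-\lambda(s)u(s)\in\partial f(\gamma(s))$ on $S$. After the time change, $\gamma$ solves the gradient inclusion of $f$. If it reaches its limit in finite time, it stays there, since the limit minimizes $f$. Hence $\gamma$ is an orbit of $f$. ■

**Corollary 3** *Let $F$ be as in Theorem 3. Property (a) holds for the curve traced by every bounded nonconstant solution of (3). It also holds for every descent curve with locally $1/2$-Hölder tangent.*

**Proof.** For a bounded solution of (3), inequality (9) gives (D1) and $\int_0^\infty\|v(x(t))\|^2dt<\infty$. Condition (D2) is clear.

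We recall the argument for (D3), see [3]. Some cluster point $x^*$ satisfies $v(x^*)=0$, so it is weak Pareto. Since $F(x^*)\le F(x(t))$, we have $\langle v(x(t)),x(t)-x^*\rangle\ge0$. Thus $\|x(t)-x^*\|$ is nonincreasing and tends to $0$. Theorem 1 now gives (b).

For the second statement, fix $b<\ell$. On $[0,b]$,
$$(t-s)c(s,t)\ge a(s,t)\gtrsim\min_i\,(y_i(s)-y_i(t))$$
for almost every $s$ and all $t>s$. By continuity and (D1), $c$ is positive everywhere on the compact triangle. Hence $-\log c\lesssim1-c\lesssim t-s$, which gives (c). ■

Both exponents are sharp, already for two objectives in the plane.

**Proposition 2 (Sharpness)** *(i) Let $\omega$ be a concave modulus of continuity with $\limsup_{h\to0}\omega(h)/\sqrt h=\infty$. Two strongly convex quadratics on $\mathbb R^2$ have a strongly self-contracted descent curve whose tangent has modulus $O(\omega)$ and which is an orbit of no convex function.*

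*(ii) For every $0<\alpha<1/3$, two strongly convex functions on $\mathbb R^2$ with locally $\alpha$-Hölder gradients have a descent curve with $1/2$-Hölder tangent that is an orbit of a convex function, but of no convex scalarization.*

**Proof.** Let
$$F_\pm(x)=\tfrac12\|x-(2,\pm1)\|^2+\kappa|x_2|^{1+\alpha},$$
with $\kappa=0$ in (i) and $\kappa=1$ in (ii). In (ii), take $\omega(h)=\sqrt h$. On consecutive intervals $[\xi_j,\xi_j+h_j]\subset[0,1]$, define
$$q(\xi)=\varepsilon h_j\,\omega(h_j)\sin^2\big(\pi(\xi-\xi_j)/h_j\big),$$
and put $q=0$ elsewhere. Since $\omega$ is concave and $q'$ vanishes at the ends of each interval, $q'$ has modulus $O(\varepsilon\omega)$.

Let $\gamma$ be the graph of $q$ over $[0,2)$. At $(\xi,0)$ with $\xi<2$, the vector $(1,0)$ is interior to the cone generated by $-\nabla F_\pm=(2-\xi,\pm1)$ and makes an acute angle with both generators. These conditions are open. So for small $\varepsilon$, $\gamma$ is a descent curve ending at $(2,0)$, the minimizer of $F_++F_-$. Its closure is strongly self-contracted because all its tangents are close to $(1,0)$.

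(i) For each $k\ge1$, choose $h\le2^{-k}$ with $\omega(h)^2\ge2^kh$, and use this length $\lfloor2^{-k}/h\rfloor$ times. Then $\sum h_j\le1$ and $\sum\omega(h_j)^2=\infty$. On the $j$-th bump, $c$ equals $h_j$ divided by the length of the bump, so $-\log c\gtrsim\omega(h_j)^2$. Thus $\Theta$ becomes infinite before the end of the curve, which (14) excludes for an orbit.

(ii) Take $h_j$ proportional to $1/(j\log^2(j+1))$, with sum $1$. Then $\sum h_j^{(1+3\alpha)/2}=\infty$. By Corollary 2, a gradient trajectory of a convex function traverses the closed arc. Truncating this function below its value at $(2,0)$ makes $\gamma$ an orbit.

Suppose that $\gamma$ is an orbit of a convex scalarization $f=g\circ F$, with speed $\lambda$. Let $s_j$ and $t_j$ be the parameters of the start and the top of the $j$-th bump. By (1) and (4),
$$-\lambda(s_j)u(s_j)=\nabla F_{w^j}(\gamma(s_j)),\qquad w^j\in\partial g(F(\gamma(s_j))).$$
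The bumps lie in a compact part of $[0,\ell)$, where $\lambda$ is bounded away from zero. Hence $w^j_++w^j_-\ge\delta$ for some $\delta>0$. The subgradient inequality for $g$ and the form of $F_\pm$ give
$$f(\gamma(t_j))-f(\gamma(s_j))\ge-\lambda(s_j)(t_j-s_j)+\delta(\varepsilon h_j^{3/2})^{1+\alpha}.$$
By (4), the left side is at most $-\lambda(t_j)(t_j-s_j)$. Since $t_j-s_j\le h_j$, we obtain
$$\lambda(s_j)-\lambda(t_j)\ge\delta\varepsilon^{1+\alpha}h_j^{(1+3\alpha)/2}.$$
The sum over $j$ diverges, which is impossible for a positive nonincreasing $\lambda$. ■

## 6 The logarithmic-quadratic scalarization method

The method of [10] uses a function $f:\mathbb R^n\times\mathbb R^m_{++}\to\mathbb R$ with four properties:

(P1) $f\ge0$;

(P2) $f$ is jointly convex;

(P3) $F(x)\ll F(x')$ implies $f(x,z)<f(x',z)$;

(P4) $\nabla_zf$ exists and extends to a continuous map $\mathbb R^n\times\mathbb R^m\to\mathbb R^m_+$.

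Its iterate $(x^k,z^k)$ minimizes
$$f(x,z)+\beta_k\sum_i\Big(\frac{z_i}{z_i^{k-1}}-\log\frac{z_i}{z_i^{k-1}}-1\Big)+\frac{\|x-x^{k-1}\|^2}{2\tau_k}. \tag{21}$$
The parameter $z$ allows us to respect the order and keep the steps at the same time.

**Theorem 4 (Exact simulation)** *Let $F$ be convex with locally Lipschitz gradients. Let $\{x^k\}$ be a bounded sequence generated by (2), with $\sum\tau_k=\infty$ and $x^k\ne x^{k-1}$ for all $k$. There are $f$ satisfying (P1)–(P4), $z^0\gg0$, and $\beta_k>0$ with $\sum1/\beta_k<\infty$, for which (21) generates the same $x^k$ with the same $\tau_k$.*

**Proof.** By (8), $\|x^k-x^j\|\le\|x^{k-1}-x^j\|$ for $k\le j$. That is, the sequence is self-contracted. Bounded self-contracted sequences in $\mathbb R^n$ have finite length [7]. Hence $\sigma_k=\sum_{l>k}\|x^l-x^{l-1}\|$ decreases strictly to $0$, and $x^k$ has a limit $x^*$.

Let $L$ be a Lipschitz constant of the gradients on the convex hull of the sequence. With $e_k,w^k,y^k$ as in Section 3, (7) gives
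$$e_k+\langle w^k,y^j-y^k\rangle\le e_j+\tfrac L2(\sigma_j-\sigma_k)^2.$$
Therefore the convex function
$$\Gamma(y,\zeta)=\sup_{k\ge1}\big\{e_k+\langle w^k,y-y^k\rangle+L\sigma_k\zeta-\tfrac L2\sigma_k^2\big\}$$
is finite, and its $j$-th piece is active at $(y^j,\sigma_j)$. It is nondecreasing, and it increases by $\delta$ when every $y_i$ does.

By (8), $e_k$ has a finite limit $e_\infty$. As $\|v^k\|$ is nonincreasing and $\sum\tau_k=\infty$, we get $v^k\to0$. So $x^*$ minimizes $F_{w^*}$ for any cluster point $w^*$ of $w^k$. Passing to the limit in the affine pieces shows that $\Gamma(F(x),\zeta)\ge e_\infty$ for all $x$ and $\zeta$.

The partial Moreau envelope
$$\Gamma_1(y,\zeta)=\min_{\zeta'}\{\Gamma(y,\zeta')+\tfrac12(\zeta-\zeta')^2\}$$
keeps the convexity, the monotonicity properties and this lower bound. Its derivative in $\zeta$ is continuous and nonnegative. Moreover, $(w^k,L\sigma_k)\in\partial\Gamma_1(y^k,(1+L)\sigma_k)$.

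Let $\bar z$ be the mean of the components of $z$, and define
$$f(x,z)=\Gamma_1(F(x),\bar z-1)+\bar z-e_\infty,\qquad z_i^k=1+(1+L)\sigma_k.$$
Then $f$ satisfies (P1)–(P4). At $(x^k,z^k)$ it has a subgradient with $x$-component $v^k$ and with every $z$-component equal to $(1+L\sigma_k)/m$. The optimality conditions of the strictly convex problem (21) therefore hold for
$$\beta_k=\frac{1+L\sigma_k}{m\,(1/z_1^k-1/z_1^{k-1})}.$$
By telescoping, $\sum1/\beta_k\le m$. ■

## 7 Problems with inequality constraints

Let $G:\mathbb R^n\to\mathbb R^p$ be convex and $X=\{x:G(x)\le0\}$. Restrict the minimization in (2) to $X$. In (3), require $x(t)\in X$, and let $v(x)$ be the element of least norm in $\operatorname{conv}\bigcup_i\partial F_i(x)+N_X(x)$, where $N_X$ is the normal cone, as in [2].

**Theorem 5** *For starting points in $X$, Theorem 1 holds for the constrained methods, and Corollary 1 holds for all $x\in X$. No constraint qualification is needed.*

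**Proof.** Since $F$ is finite, the optimality condition is $v^k\in\partial F_{w^k}(x^k)+N_X(x^k)$. The subgradient inequality for $F_{w^k}$ thus remains valid at points of $X$, and the proofs use it only there. The same applies to the flow. The set defining $v(x)$ still contains every $\partial F_i(x)$, so $v$ is locally bounded on $X$ and (9) is unchanged. ■

The resulting potential is finite on all of $\mathbb R^n$, so it absorbs the constraints as well as the objectives.

## 8 Conclusions

In the convex case, the distinction between scalarization and descent methods largely disappears on individual trajectories. The Chebyshev proximal method and the steepest descent flow always follow a single convex function. For locally $\alpha$-Hölder gradients with $\alpha>1/3$, a descent curve follows a fixed convex scalarization exactly when its turning is locally finite.

Our functions are built from the whole trajectory. They allow scalar results to be transferred, but they do not provide a scalarization in advance.

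We have not decided the endpoint $\alpha=1/3$ of Theorem 3. Also, Proposition 2(ii) concerns general descent curves and convex outer functions $g$. It leaves open whether less smoothness suffices for the flow (3), or for convex scalar representations that are not convex scalarizations.
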